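# Uniformly valid specification tests for GARCH processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs Kolmogorov–Smirnov and Cramér–von Mises type tests of the conditional variance equation of a GARCH model. Their null rejection probabilities converge to the nominal level uniformly over the parameter space. Coefficients may be zero or close to zero, the parameter may be unidentified, the process may be nonstationary, and the errors may be dependent. The weights of the marked empirical process are made orthogonal to all secants of the model in a pilot confidence set, and critical values come from a multiplier bootstrap. At regular interior points the tests are asymptotically equivalent to those of Cavaliere, Perera and Rahbek. They also have root-$n$ local power at boundary and unidentified points, and they are consistent against every stationary ergodic alternative with a logarithmic moment. The validity result extends to general volatility models.

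## 1 Introduction

The GARCH model of Bollerslev (1986) is usually fitted without knowing how many lags are needed. One superfluous lag puts the true parameter on the boundary of the parameter space. If both orders are too large, or if there are no ARCH effects, the parameter is typically not identified. A specification test should keep its level in these cases and in cases close to them.

Cavaliere, Perera and Rahbek (2021, 2024), henceforth CPR, treat the boundary problem for Kolmogorov–Smirnov (KS) and Cramér–von Mises (CvM) statistics of the type studied by Koul and Stute (1999). We refer to their 2021 version. Their main result, Theorem 4, states that a shrinkage bootstrap, related to that of Cavaliere et al. (2022), is valid at each *fixed* null law. It requires strict stationarity, i.i.d. errors, identification, positive ARCH($\infty$) coefficients, and high-level conditions on the bootstrap data generating process. CPR leave asymmetric and more general volatility models open.

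Other recent work does not remove these restrictions. The split-sample test of Tao, Jiang and Shao (2026) needs an interior parameter and an asymptotically linear estimator. The orthogonal tests of Escanciano (2026) need i.i.d. data and a nonsingular Jacobian. Hill (2021), building on Andrews and Cheng (2012), allows weak identification in a nonlinear regression. His robust p-values bound the rejection probability from above, and his bootstrap does not cover supremum or integral functionals. The resampling method of Bhaduri et al. (2025) needs a fully parametric null.

This paper gives a single procedure with the following properties.

1. Its null rejection probability converges to the nominal level *uniformly*, with none of the conditions of CPR's theorem listed above. Asymmetric and general volatility models are covered (Theorem 1 and Corollary 1).
2. It has root-$n$ power against directions normal to the model, uniformly on compact subsets of the stationarity region, and also for explosive GARCH(1,1) processes (Theorems 2 and 3).
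3. At regular interior points it has the same local power as the CPR test (Theorem 4).
4. It is consistent against all stationary ergodic alternatives with a logarithmic moment, including those that cannot be detected from the first lag (Theorem 5).

We know of no earlier test that combines these properties. The results are asymptotic, and Section 5 states their limitations.

Orthogonalizing weights against the score goes back to Neyman (1959), and Escanciano and Goh (2014) combine it with a multiplier bootstrap. Without identification, the score at an estimate need not span the estimation error. We therefore use all secants of the model over a confidence set.

Several other ingredients are borrowed. Balancing weights against a class of possible errors is in the spirit of Hirshberg and Wager (2021), and our iteration resembles that of Hébert-Johnson et al. (2018). The pilot estimator adapts Audibert and Catoni (2011) and Baraud, Birgé and Sart (2017). Completing a stopped martingale by Gaussian noise is a classical proof device (Bolthausen, 1982). The screening step follows Fan, Liao and Yao (2015) and, like de Jong (1996), uses all lags.

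Section 2 sets out the hypothesis. Section 3 defines the tests and gives the validity result. Section 4 studies power, and Section 5 concludes. All proofs are in Appendix A.

## 2 Formulation of the Problem

Let $Y_1,\dots,Y_n$ be adapted to a filtration $(\mathcal H_t)$, and write
$$Y_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=E(Y_t^2\mid\mathcal H_{t-1})\in(0,\infty),\qquad \xi_t=\varepsilon_t^2-1 .$$
The parameter $\phi=(\omega,\alpha_1,\dots,\alpha_{p_1},\beta_1,\dots,\beta_{p_2})'$ lies in a compact set $\Phi\subset(0,\infty)\times[0,\infty)^{p_1+p_2}$ on which $\sum_j\beta_j<1$. The null hypothesis is that, for some $\phi_0\in\Phi$,
$$\mathsf H_0:\quad \sigma_t^2=\omega_0+\sum_{j=1}^{p_1}\alpha_{0j}Y_{t-j}^2+\sum_{j=1}^{p_2}\beta_{0j}\sigma_{t-j}^2,\qquad t\ge1. \tag{1}$$
The vector $\varsigma$ of presample values of $Y_t^2$ and $\sigma_t^2$ is unknown and $\mathcal H_0$-measurable. Let $h_t(\phi)$ be the result of running recursion (1) with parameter $\phi$ and zero presample values.

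Let $\hat\phi$ be the Gaussian quasi maximum likelihood estimator, and $G_n$ the empirical distribution function of the $Y_{t-1}$. The CPR tests use
$$\mathcal U_n(y)=n^{-1/2}\sum_{t}\Big\{\frac{Y_t^2}{h_t(\hat\phi)}-1\Big\}\mathbb I(Y_{t-1}\le y).$$
We write $T_n$ for either $\sup_y|\mathcal U_n(y)|$ or $(\int\mathcal U_n^2\,dG_n)^{1/2}$.

## 3 Inference when the true value is anywhere in the parameter space

### 3.1 Non-uniformity of pointwise consistent bootstrap tests

A bootstrap that reproduces the law of $T_n$ on the boundary does not reproduce it nearby. The argument is a contiguity argument of the kind used by Leeb and Pötscher (2006).

**Proposition 1.** *Consider the ARCH(1) model with $\Phi=[1/2,2]\times[0,1/2]$ and independent standard normal $Y_0,\varepsilon_1,\varepsilon_2,\dots$. Let $T_\infty$ be the weak limit of $T_n$ at $\phi_0=(1,0)'$. Suppose that, at this point, a critical value $\hat c_n$ converges in probability to a constant $c$ with $P(T_\infty\ge c)=\alpha\in(0,1)$. Then, for every $b>0$,*
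$$\limsup_n P(T_n>\hat c_n)<\alpha\quad\text{under }\phi_{0n}=(1-b/\sqrt n,\ b/\sqrt n)'.$$

We therefore modify the statistic as well as the bootstrap.

### 3.2 Bootstrap implementation

Let $|\cdot|$ denote the Euclidean or Frobenius norm. Let $[x]_c=\max\{-c,\min(x,c)\}$, applied coordinatewise. Put
$$L=\log n,\quad \ell=\lceil L^2\rceil,\quad n_1=\lceil n/L\rceil,\quad m=\ell+n_1,\quad n_2=n-m,\quad M=L^{10},\quad R=\sqrt n/M.$$
The pilot block is $I_1=\{\ell+1,\dots,m\}$, and the main block is $I_2=\{m+1,\dots,n\}$. Averages over them are denoted by $\mathcal A_1$ and $\mathcal A_2$. The algorithm has three inputs.

*A finite grid $\Phi_n$.* Divide each coordinate axis into $[0,e^{-n^2})$ and the intervals $[e^{j/n^5},e^{(j+1)/n^5})$, $j\ge-n^7$. Take one point of $\Phi$ from each product cell that meets $\Phi$. The size of $\Phi_n$ is polynomial in $n$.

*Weights $g_t\in[0,1]^k$, with $k\le L$.* Take nonrandom points $y_1<\dots<y_k$ in $[-n,n]$ that include $0$ and become dense in $\mathbb R$. Use the smoothed indicators
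$$g_{tj}=\int_0^1\mathbb I(Y_{t-1}\le y_j+v/n)\,dv. \tag{2}$$

*Screening weights $q_{tj}\in[0,1]$.* Put $q_{t0}=\{1+\max_{\phi\in\Phi}h_t(\phi)\}^{-1}$. Let $q_{t1},q_{t2},\dots$ list the indicators of all half-open rectangles, with rational or infinite endpoints, in finitely many of $Y_{t-1},Y_{t-2},\dots$. Order them so that $q_{tj}$ involves only the first $j$ lags.

For $\phi,\phi'\in\Phi_n$ define
$$d_t(\phi,\phi')=\frac{h_t(\phi)-h_t(\phi')}{h_t(\phi)+h_t(\phi')},\qquad 
D(\phi,\phi')=\sum_{t\in I_1}\Big[d_t(\phi,\phi')\Big\{\frac{2Y_t^2}{h_t(\phi)+h_t(\phi')}-1\Big\}\Big]_L .$$
The antisymmetric function $D$ is a truncated approximation to the Gaussian log-likelihood ratio. Choices below are resolved by a fixed ordering of $\Phi_n$.

**Bootstrap algorithm (secant-orthogonal weights)**

*Step 1.* Let $\tilde\phi$ minimize $\max_{\phi\in\Phi_n}D(\phi,\cdot)$ over $\Phi_n$. Define the confidence set, the secants and the marks by
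$$\tilde\Phi=\Big\{\phi\in\Phi_n:\sum_{t\in I_1}d_t^2(\phi,\tilde\phi)\le L^3\Big\},\qquad f_t(\phi)=[\sqrt n\,d_t(\phi,\tilde\phi)]_M,\qquad e_t=\Big[\frac{Y_t^2}{h_t(\tilde\phi)}-1\Big]_R .$$

*Step 2.* Start from $w_t=g_t$. While some $\phi\in\tilde\Phi$ has $|\mathcal A_1\{wf(\phi)\}|>L^{-2}$, put $\theta=L^{-4}\mathcal A_1\{wf(\phi)\}$ and replace $w_t$ by $[w_t-\theta f_t(\phi)]_L$ for all $t$. On termination, put
$$\Omega=\mathcal A_1(ww'e^2)+L^{-2}I .$$

*Step 3.* Put $S_t=\Omega-n_2^{-1}\sum_{m<i\le t}w_iw_i'e_i^2$. Let $\nu$ be the first $t\in I_2$ at which one of the following holds, with $\nu=n$ if there is none:

- (i) $\max_{\phi\in\tilde\Phi}\sum_{m<i\le t}d_i^2(\phi,\tilde\phi)>L^5$;
- (ii) $\max_{\phi\in\tilde\Phi}\big|n_2^{-1/2}\sum_{m<i\le t}w_id_i(\phi,\tilde\phi)\big|>2L^{-2}$;
- (iii) the smallest eigenvalue of $S_t$ is less than $L^{-2}/2$.

*Step 4.* Draw $Z,Z^*\sim N(0,I_k)$ and $\zeta_t^*\sim N(0,1)$, independently of each other and of $\mathcal H_n$. Set
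$$W=n_2^{-1/2}\sum_{m<t\le\nu}w_te_t+S_\nu^{1/2}Z,\qquad W^*=n_1^{-1/2}\sum_{t\in I_1}w_te_t\zeta_t^*+L^{-1}Z^* .$$
Let $\|x\|$ be $\max_j|x_j|$ for the KS test and $(\sum_j\pi_jx_j^2)^{1/2}$ for the CvM test. Here $\pi_j$ is the fraction of $t\in I_1$ for which $y_j$ is the point nearest to $Y_{t-1}$, with ties going to the smaller point. The bootstrap p-value is $p_n^*=P^*(\|W^*\|\ge\|W\|)$, where $P^*$ conditions on the data and $Z$.

*Step 5.* Reject at level $\alpha$ if $p_n^*<\alpha$ or if
$$\Lambda_n:=\min_{\phi\in\Phi_n}\max_{0\le j\le L}\Big|n^{-1/2}\sum_{t>\ell}q_{tj}\Big\{\frac{Y_t^2}{h_t(\phi)}-1\Big\}\Big|>L .$$

Step 2 terminates by Lemma A.2. Each increment of $S_t$ has norm $O(L^{-17})$, so $S_\nu\succeq L^{-2}I/3$ for large $n$. The bootstrap law $\mathcal L^*(W^*)$ is $N(0,\Omega)$. Step 3 is a safeguard for samples whose main block does not resemble the pilot block.

### 3.3 Asymptotic validity

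The next theorem does not use the GARCH structure. The $h_t(\phi)$ may be any positive, observable, $\mathcal H_{t-1}$-measurable variables indexed by a finite set $\Phi_n$. The weights $g_t\in[0,1]^k$ and $q_{tj}\in[0,1]$ may be any observable $\mathcal H_{t-1}$-measurable variables. The law $P=P_n$ may change with $n$.

**(A1)** For constants $C_0<\infty$ and $s\in(0,2]$, $E(|\varepsilon_t|^{4+s}\mid\mathcal H_{t-1})\le C_0$ for all $t$.

**(A2)** The set $\Phi_n$ has at most $n^{C_0}$ elements, and for some nonrandom $\phi_n\in\Phi_n$,
$$\eta_n:=P\Big(\max_{\ell<t\le n}\big|\log\{\sigma_t^2/h_t(\phi_n)\}\big|>n^{-3}\Big)\to0 .$$

For i.i.d. errors, (A1) is CPR's moment condition. Assumption (A2) says that one of polynomially many candidate variance sequences is almost correct.

**Theorem 1.** *Under (A1) and (A2), there is a constant $C$ depending only on $C_0$ and $s$ such that, for $n\ge C$,*
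$$E\,d_{TV}\{\mathcal L(W\mid\mathcal H_m),\mathcal L^*(W^*)\}+\sup_{0<\alpha<1}\big|P(\text{reject at level }\alpha)-\alpha\big|\le C\Big(\frac1{\log n}+\eta_n\Big).$$

**Corollary 1.** *For every law satisfying $\mathsf H_0$ and (A1), and for $n\ge C$,*
$$\sup_{0<\alpha<1}\big|P(\text{reject at level }\alpha)-\alpha\big|\le C\Big\{\frac1{\log n}+P(|\varsigma|>n)\Big\},$$
*where $C$ depends only on $\Phi$, $C_0$ and $s$. The same holds if $\alpha_jY_{t-j}^2$ is replaced by $\alpha_j^+\max(Y_{t-j},0)^2+\alpha_j^-\min(Y_{t-j},0)^2$, with $\alpha_j^\pm\ge0$.*

The bound does not depend on $\phi_0$. It therefore holds at and near boundary points, unidentified points and nonstationary points. The second model contains the GJR model and the AGARCH model that CPR leave open.

## 4 Inference when the dynamics are stable

A randomized test can have correct size and no power, so Theorem 1 must be read together with the results of this section. They concern the same procedure, with the weights (2).

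### 4.1 Uniform local power

Let $X_t$ collect $\xi_t$, $g_t$ and all $d_t(\phi,\phi')$ with $\phi,\phi'\in\Phi_n$.

**(B)** For each $n$ there is a strictly stationary $2\ell$-dependent sequence $\bar X_t$ such that $P(\max_{\ell<t\le n}|X_t-\bar X_t|_\infty>n^{-3})=O(n^{-3})$.

**Proposition 2.** *Suppose that $\mathsf H_0$ and (A1) hold, with errors that are i.i.d. and independent of the past. Then (A2) and (B) hold in each of the following cases.*

*(a) The process is the stationary solution for a parameter $\phi_{0n}\to\phi_0$ and an error law $F_n\Rightarrow F$, and the top Lyapunov exponent at $(\phi_0,F)$ is negative.*

*(b) The model is GARCH(1,1) with $\alpha_1>0$ on $\Phi$. The presample values, $\phi_0$ and the error law are fixed. The errors have a bounded density, $\beta_{01}>0$, and $E\log(\alpha_{01}\varepsilon_t^2+\beta_{01})>0$.*

Case (a) requires neither identification nor a finite variance of $Y_t$. By a subsequence argument, conclusions obtained under it are uniform on compact subsets of the stationarity region.

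**Theorem 2.** *Under (A1), (A2) and (B), $P(\nu=n)\to1$ and $|S_n-L^{-2}I|=o_p(L^{-2})$. In particular, $|S_\nu^{1/2}Z|=o_p(1)$. The rejection probability still tends to $\alpha$ if Step 3 is omitted and $W$ is replaced by $n_2^{-1/2}\sum_{t\in I_2}w_te_t+L^{-1}Z$.*

Now consider laws $Q_n$, contiguous to $P_n$, such that for $t\in I_2$,
$$E_{Q_n}(Y_t^2\mid\mathcal H_{t-1})=\sigma_t^2(1+a_t/\sqrt n),\qquad E_{Q_n}(|\varepsilon_t|^{4+s}\mid\mathcal H_{t-1})\le C_1,\qquad |a_t|\le C_1. \tag{3}$$
Here $a_t$ is $\mathcal H_{t-1}$-measurable, and $\sigma_t,\varepsilon_t$ keep their definitions under $P_n$. Call the direction $a$ *normal to the model* if, under $P_n$,
$$|E\{a_nd_n(\phi,\phi_n)\}|\le C_1\{E\,d_n^2(\phi,\phi_n)+n^{-1}\}\quad\text{for all }\phi\in\Phi_n. \tag{4}$$

**Theorem 3.** *Let $P_n$ satisfy (A1), (A2) and (B), with $a_t$ included in $X_t$. Assume (3) and (4), and put $\Delta_n=E_{P_n}(g_na_n)$. Under $Q_n$, there is a vector $W^0$ such that*
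$$\|W-W^0-\Delta_n\|=o_p(1),\qquad d_{TV}\{\mathcal L(W^0\mid\mathcal H_m),\mathcal L^*(W^*)\}=o_p(1).$$
*Moreover, there is a constant $C$, depending only on $C_0$, with the following property. If $\|\Delta_n\|\ge\Delta>C/\alpha$ with probability tending to one, then*
$$\liminf_nQ_n(\text{reject at level }\alpha)\ge1-\frac{C}{\Delta-C/\alpha}.$$

The drift $\Delta_n$ is the one that would arise with the original weights and a known parameter.

For example, take the leverage direction $a_t=-b\,\mathrm{sign}(Y_{t-1})$ in either case of Proposition 2, with a fixed continuous symmetric error law. Signs are independent of absolute values, so the left side of (4) is zero. The coordinate of $\Delta_n$ at $y_j=0$ tends to $b/2$. Hence the limiting KS power tends to one as $b\to\infty$, at a rate free of $\phi_0$.

Such alternatives exist. Choose a bounded even function $\chi$ with $E\chi(\varepsilon_t)=0$ and $E\varepsilon_t^2\chi(\varepsilon_t)=1$. The density $dQ_n/dP_n=\prod_{t=2}^n\{1+a_t\chi(\varepsilon_t)/\sqrt n\}$ satisfies (3), and its bounded second moment gives contiguity.

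### 4.2 Equivalence at regular interior points

Call a fixed stationary GARCH null law *regular* if the following hold.

- The errors are i.i.d., continuous, centred, and satisfy (A1).
- The top Lyapunov exponent is negative.
- The parameter $\phi_0$ is interior to $\Phi$, with $p_1\ge1$.
- The polynomials $\sum_j\alpha_{0j}z^j$ and $1-\sum_j\beta_{0j}z^j$ have no common root.

Let $F_\infty$ be the limiting distribution function of $T_n$ at such a law.

**Theorem 4.** *At a regular null law, and under every sequence contiguous to it,*
$$\|W\|=T_n+o_p(1),\qquad p_n^*=1-F_\infty(T_n)+o_p(1),\qquad P(\Lambda_n>L)\to0 .$$

Any consistent bootstrap p-value for $T_n$ has the same expansion. Thus uniform validity costs no local power relative to CPR at regular points.

### 4.3 Consistency

**Theorem 5.** *Let $(Y_t)_{t\in\mathbb Z}$ be strictly stationary and ergodic, with its natural filtration, and suppose that $E\log^+|Y_t|<\infty$. If $\mathsf H_0$ is false, then $\liminf_n n^{-1/2}\Lambda_n>0$ almost surely. In particular, the power of the tests tends to one.*

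CPR's consistency theorem assumes a root-$n$ estimable pseudo-true value and a violated moment condition in $Y_{t-1}$ alone. Neither is needed here.

## 5 Conclusion

This paper has obtained omnibus specification tests for volatility models that are asymptotically exact, uniformly over the null hypothesis. Orthogonality to the secants of a confidence set takes the place of a limit theory for the estimator. At regular points the tests reduce to the existing KS and CvM tests.

There are three limitations. First, the grid and the powers of $\log n$ were chosen to simplify the proofs. They are unsuitable at realistic sample sizes, and we make no finite sample claim. Second, outside (B), for instance on the stationarity boundary, Step 3 may stop early and the randomization need not vanish. There we prove correct size but no local power bound. Third, we do not claim that the tests dominate those of CPR at boundary points. A practical calibration, and local power outside (B), are natural subjects for further work.

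## A APPENDIX: Proofs

### A.1 Some notation

Constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line, and $n$ is large. "W.p.a.1" means with probability approaching one. For $t\in I_2$, the vector $w_t$ is predictable and $|w_t|\le L^{3/2}$.

Since $d_t(\phi,\phi')=\tanh\big(\tfrac12\log\{h_t(\phi)/h_t(\phi')\}\big)$, the function $|d_t|$ satisfies the triangle inequality. With $x=d_t(\phi,\phi_n)$ and $y=d_t(\phi',\phi_n)$, the subtraction formula for $\tanh$ gives
$$|d_t(\phi,\phi')-(x-y)|\le|xy|. \tag{A.1}$$

Put $\delta_t=\{\sigma_t^2-h_t(\tilde\phi)\}/\{\sigma_t^2+h_t(\tilde\phi)\}$. Let $\mathcal E$ be the event that $\phi_n\in\tilde\Phi$ and the maximum in (A2) is at most $n^{-3}$. On $\mathcal E$, $|\delta_t-d_t(\phi_n,\tilde\phi)|\le n^{-3}$ for $t>\ell$.

Variables such as $w_t$ are functions of $X_t$ and of the quantities chosen in Steps 1 and 2. For such a variable $\psi_t$, let $\mathcal A\psi$ be the $P_n$-expectation of $\psi_n$ with those quantities treated as constants. Write $\|\psi\|_{\mathcal A}=(\mathcal A\psi^2)^{1/2}$.

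### A.2 Some preliminary results

**Lemma A.1.** *Under (A1) and (A2), $\sum_{I_1}d_t^2(\phi_n,\tilde\phi)\le CL^2$ with probability at least $1-\eta_n-C/n$. Also $P(\mathcal E^c)\le\eta_n+C/n$.*

*Proof.* Fix $\phi$ and put $x_t=\{h_t(\phi)-\sigma_t^2\}/\{h_t(\phi)+\sigma_t^2\}$. If $h_t(\phi_n)$ is replaced by $\sigma_t^2$, the summand of $D(\phi,\phi_n)$ becomes $[z_t]_L$, where
$$z_t=-x_t^2+x_t(1-x_t)\xi_t .$$
The conditional mean of $z_t$ is $-x_t^2$, and its conditional second moment is at most $Cx_t^2$. Since $e^{[x]_1}\le1+x+x^2$ for all real $x$,
$$E\{\exp([z_t]_L/L)\mid\mathcal H_{t-1}\}\le\exp\{-x_t^2/(2L)\}.$$
Markov's inequality and a union bound show that, with probability at least $1-1/n$,
$$\sum_{I_1}[z_t]_L\le-\tfrac12\sum_{I_1}x_t^2+CL^2\quad\text{for all }\phi\in\Phi_n .$$

When the bound in (A2) holds, restoring $h_t(\phi_n)$ changes each side by at most $Cn^{-3}\sum_t(1+\varepsilon_t^2)$. This exceeds one with probability at most $C/n$. Hence, with the stated probability,
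$$D(\phi,\phi_n)\le-\tfrac12\sum_{I_1}d_t^2(\phi,\phi_n)+CL^2\quad\text{for all }\phi\in\Phi_n .$$
By antisymmetry and the definition of $\tilde\phi$,
$$\tfrac12\sum_{I_1}d_t^2(\tilde\phi,\phi_n)-CL^2\le D(\phi_n,\tilde\phi)\le\max_\phi D(\phi,\tilde\phi)\le\max_\phi D(\phi,\phi_n)\le CL^2 .$$
Both claims follow, because $CL^2\le L^3$ for large $n$. ∎

Let $\theta_i$ and $f_i$ be the coefficient and the secant used in the $i$th update of Step 2, and let $w^{(i)}$ be the result. Put
$$p^{(i)}=\sum_{l\le i}\theta_lf_l,\qquad c^{(i)}=g-p^{(i)}-w^{(i)}.$$

**Lemma A.2.** *Step 2 makes at most $L^9$ updates, and $\sum_i|\theta_i|\le L^3$. For all $i$ and $j$,*
$$\mathcal A_1(w_j^{(i)})^2\le1,\qquad \mathcal A_1|c_j^{(i)}|\le1/(2L).$$
*With the convention $w_0=g_0=0$, also $\mathcal A_1(w_j-w_{j'})^2\le\mathcal A_1(g_j-g_{j'})^2$ for $0\le j,j'\le k$.*

*Proof.* For $\phi\in\tilde\Phi$ we have $\mathcal A_1f^2(\phi)\le nL^3/n_1\le L^4$. The linear part of update $i$ therefore lowers $\mathcal A_1w_j^2$ by at least $L^4\theta_{ij}^2$. Truncation lowers it further, because $x^2-[x]_L^2\ge2L|x-[x]_L|$.

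The initial value is at most one. This gives the bounds on $w^{(i)}$ and $c^{(i)}$, and also $\sum_i|\theta_i|^2\le kL^{-4}\le L^{-3}$. Since $|\theta_i|>L^{-6}$, the first two claims follow.

Finally, each update applies to every coordinate the same map $v\mapsto[v-L^{-4}f\mathcal A_1(fv)]_L$. This map fixes zero and is nonexpansive in $L^2(\mathcal A_1)$. ∎

**Lemma A.3.** *Let $Q$ be any law satisfying (3), and put $W^0=W-(nn_2)^{-1/2}\sum_{m<t\le\nu}w_ta_t$. Then*
$$E_Q\,d_{TV}\{\mathcal L(W^0\mid\mathcal H_m),N(0,\Omega)\}\le C/L+2Q(\mathcal E^c).$$

*Proof.* Write $E_{t-1}$ for conditional expectation under $Q$, and put $\mu_t=E_{t-1}e_t$. We have $e_t=[r_t\varepsilon_t^2-1]_R$, where $r_t=(1+\delta_t)/(1-\delta_t)$.

If $|\delta_t|\le1/2$, then $r_t\le3$ and $|r_t-1-2\delta_t|\le4\delta_t^2$. Truncation then changes the conditional mean by at most $CR^{-1-s/2}$. If $|\delta_t|>1/2$, then $|e_t|\le R\le4R\delta_t^2$. Using also $|\delta_t|/\sqrt n\le\delta_t^2+1/n$, we obtain in both cases
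$$|\mu_t-2\delta_t-a_t/\sqrt n|\le C(R\delta_t^2+R^{-1-s/2}),\qquad E_{t-1}(e_t-\xi_t)^2\le C(R^2\delta_t^2+R^{-s/2}). \tag{A.2}$$

Define a stopping time $\nu'$ as follows. If $\phi_n\notin\tilde\Phi$, put $\nu'=m$. Otherwise, let $\nu'$ be the smaller of $\nu$ and the first $t\ge m$ with $|\log\{\sigma_{t+1}^2/h_{t+1}(\phi_n)\}|>n^{-3}$. Then $\nu'=\nu$ on $\mathcal E$.

In the rest of the proof, unmarked sums run over $m<t\le\nu'$. Allowing for the last increment, rules (i) and (ii) give
$$\sum\delta_t^2\le2L^5,\qquad \Big|n_2^{-1/2}\sum w_t\delta_t\Big|\le3L^{-2}.$$
Put $b_n=n_2^{-1/2}\sum w_t(\mu_t-a_t/\sqrt n)$. By (A.2) and $R=\sqrt nL^{-10}$,
$$\sum E_{t-1}e_t^2\le Cn,\qquad \sum\mu_t^2\le CnL^{-15},\qquad |b_n|\le CL^{-2}. \tag{A.3}$$

Fix a Borel set $A$ and put $u(x,S)=\Pr(x+S^{1/2}Z\in A)$. Then $\partial u/\partial S=\frac12\nabla_x^2u$. When $S\succeq L^{-2}I/3$, the $j$th derivatives of $u$ along unit vectors in $x$ are bounded by $C_jL^j$, whatever $A$ and $k$ are.

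Let $N_t=n_2^{-1/2}\sum_{m<i\le t}w_i(e_i-\mu_i)$. For $m<t\le\nu'$, expand
$$\varphi(v)=u\big(N_{t-1}+v(N_t-N_{t-1}),\ S_{t-1}+v^2(S_t-S_{t-1})\big),\qquad 0\le v\le1,$$
about zero. The term $\varphi'(0)$ is a bounded martingale difference. The heat equation gives
$$\varphi''(0)=n_2^{-1}\{(e_t-\mu_t)^2-e_t^2\}\,w_t'\nabla_x^2u\,w_t .$$
Put $\kappa_t=L|w_t|(|e_t|+|\mu_t|)/\sqrt{n_2}$, so that $\kappa_t\le CL^{-15/2}$. The third derivative of $\varphi$ involves derivatives of $u$ of orders three to six, and it is bounded by $C\kappa_t^3$. Hence
$$|\varphi(1)-\varphi(0)-\varphi'(0)|\le CL^5n^{-1}\{|\mu_t|(|e_t|+|\mu_t|)+L^{-15/2}(e_t^2+\mu_t^2)\}.$$

Sum over $t$, and use (A.3) and the Cauchy–Schwarz inequality. This yields
$$|E_Q\{u(N_{\nu'},S_{\nu'})\mid\mathcal H_m\}-u(0,\Omega)|\le CL^{-5/2}.$$
On $\mathcal E$ we have $Q(W^0\in A\mid\mathcal H_n)=u(N_{\nu'}+b_n,S_{\nu'})$. Removing $b_n$ changes this by at most $CL|b_n|\le C/L$. All bounds are uniform in $A$, which may be restricted to a countable generating algebra. ∎

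**Lemma A.4.** *Under (A1), (A2) and (B), the following hold w.p.a.1.*

*(a) For all $\phi\in\tilde\Phi$, $\;n\mathcal Ad^2(\phi,\tilde\phi)+\sum_{I_2}d_t^2(\phi,\tilde\phi)\le CL^4$.*

*(b) For every interval $I\subset(\ell,n]$, $|\sum_{t\in I}(\psi_t-\mathcal A\psi)|\le n^{2/3}$ for all $\psi$ of the forms*
$$w_jf(\phi),\quad w_jw_{j'},\quad w_jw_{j'}\min(\xi^2,n^{1/8}),\quad |p_j^{(i)}|,\quad |c_j^{(i)}|,\quad w_ja,\quad (w_j-\bar w_j)^2 .$$
*The form $w_ja$ is included when $a_t$ is part of $X_t$. Each $\bar w_j$ is a given nonrandom function of $X_t$, bounded by a fixed power of $L$ and $n^{2/3}$-Lipschitz for $|\cdot|_\infty$.*

*Proof.* By truncation, we may assume that the coordinates of $\bar X_t$ obey the same bounds as those of $X_t$. Consider a class of $n$-Lipschitz functions of $X_t$, bounded by $B\ge1$. Suppose it has a uniform $n^{-2}$-net with at most $e^H$ elements, where $H\ge L$.

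Split each interval into $2\ell+1$ arithmetic progressions, along which the $\bar X_t$ are i.i.d. Apply Bernstein's inequality to each progression, and take a union bound over the net, the progressions and the intervals. W.p.a.1, for all $\psi$ and $I$,
$$\Big|\sum_{t\in I}(\psi_t-\mathcal A\psi)\Big|\le C\{(|I|\,\ell H\,\mathcal A\psi^2)^{1/2}+B\ell H\}. \tag{A.4}$$
By (B), the errors from passing to the net and from replacing $X_t$ by $\bar X_t$ are absorbed in the last term.

For (a), take the class of all $d^2(\phi,\phi')$, with $B=1$ and $H=CL$. Since $\mathcal A\psi^2\le\mathcal A\psi$, the bound in (A.4) is at most $\frac12|I|\mathcal A\psi+CL^3$. Apply it to $I_1$ and then to $I_2$.

For (b), let the quantities chosen in Steps 1 and 2 range over all values allowed by Lemma A.2. They consist of at most $L^9+2$ grid points and $L^{10}$ real coefficients, with $\sum_i|\theta_i|\le L^3$. Each $w_j$ is $(1+L^3\sqrt n)$-Lipschitz in $X_t$ and $M$-Lipschitz in each coefficient. So (A.4) applies with $B=n^{1/7}$ and $H=CL^{11}$. ∎

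### A.3 Main proofs

**Proof of Theorem 1.** Apply Lemma A.3 with $Q=P$ and $a_t=0$, together with Lemma A.1. This gives the total variation bound.

The matrix $\Omega$ and the nonzero seminorm $\|\cdot\|$ are $\mathcal H_m$-measurable, and $\Omega$ is nonsingular. So $\|W^*\|$ has a continuous conditional law. The p-value would therefore be exactly uniform if $W$ were conditionally $N(0,\Omega)$.

It remains to bound $P(\Lambda_n>L)$. Evaluate the minimum at $\phi_n$. When the bound in (A2) holds,
$$\Lambda_n\le\max_{0\le j\le L}\Big|n^{-1/2}\sum_{t>\ell}q_{tj}\xi_t\Big|+2n^{-3}\sum_t\varepsilon_t^2 .$$
Chebyshev's and Markov's inequalities give $P(\Lambda_n>L)\le\eta_n+C/L$. ∎

**Proof of Corollary 1.** Work on $\{|\varsigma|\le n\}$. After the first $p_1$ steps, $\sigma_t^2-h_t(\phi_0)$ solves $x_t=\sum_j\beta_{0j}x_{t-j}$. It is therefore bounded by $Cn\rho^t$, which is $o(n^{-3})$ uniformly in $t>\ell$. Also $E(Y_t^2\mid\mathcal H_0)\le nC^t$. Hence $\max_{t\le n}Y_t^2\le e^{n^{3/2}}$, except with probability at most $C/n$.

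Let $\phi_n$ be the grid point in the cell of $\phi_0$. In both points, set to zero the coordinates below $e^{-n^2}$. This changes $h_t$ by at most $Ce^{-n^2}(1+\max_tY_t^2)$.

The function $h_t(\cdot)$ is a polynomial of degree at most $n$ with nonnegative coefficients. The remaining coordinates of the two points have logarithms within $n^{-5}$ of each other. So the two resulting values of $\log h_t$ differ by at most $n^{-4}$.

Since $h_t\ge\min_\Phi\omega>0$, we conclude that $\eta_n\le P(|\varsigma|>n)+C/n$. The bound of Theorem 1 did not use $\eta_n\to0$, so it applies. Every step holds unchanged for the asymmetric model. ∎

**Proof of Proposition 2.** (a) The vector of current and lagged values of $Y_t^2$ and $\sigma_t^2$ equals $\sum_{j\ge0}A_t\cdots A_{t-j+1}b_{t-j}$. Here $A_t$ is the usual companion matrix, and $(A_t,b_t)$ is affine in $\varepsilon_t^2$.

A negative Lyapunov exponent gives $j_0$ and $u\in(0,1)$ with $E|A_{j_0}\cdots A_1|^u<1$ at $(\phi_0,F)$; see Berkes, Horváth and Kokoszka (2003, proof of Lemma 2.3). By (A1) and uniform integrability, this expectation converges along $(\phi_{0n},F_n)$. Therefore $E|A_j\cdots A_1|^u\le C\rho^j$ for all large $n$. In particular $\varsigma$ is tight, and (A2) follows from the previous proof.

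Truncate the series at $j=\ell$ to obtain $\bar\sigma_t^2$, and put $\bar Y_t=\bar\sigma_t\varepsilon_t$. Then $E|Y_t^2-\bar Y_t^2|^u\le C\rho^\ell$ and $|Y_t-\bar Y_t|^2\le|Y_t^2-\bar Y_t^2|$. Uniformly on $\Phi$,
$$h_t(\phi)=\gamma_0(\phi)+O(\rho^t)+\sum_{1\le j<t}\gamma_j(\phi)Y_{t-j}^2,\qquad 0\le\gamma_j(\phi)\le C\rho^j .$$
Define $\bar X_t$ from $\xi_t$, $\bar Y_{t-1}$ and $\bar h_t(\phi)=\gamma_0(\phi)+\sum_{1\le j\le\ell}\gamma_j(\phi)\bar Y_{t-j}^2$. It is a function of $\varepsilon_t,\dots,\varepsilon_{t-2\ell}$.

For $t>\ell$ we have $E\sup_\phi|h_t-\bar h_t|^u\le C\rho^\ell$, and $\rho^\ell$ is smaller than every negative power of $n$. The variances are bounded below, and (2) is $n$-Lipschitz. So (B) follows from Markov's inequality.

(b) Assumption (A2) again follows from the previous proof. Put $\lambda_t=\alpha_{01}\varepsilon_t^2+\beta_{01}$ and $\Pi_{tj}=\prod_{i=1}^j\lambda_{t-i}^{-1}$. Choose $u\in(0,1)$ with $E\lambda_t^{-u}<1$. Since $\sigma_t^2\ge\omega_0\lambda_1\cdots\lambda_{t-1}$, we have $E\sigma_t^{-2u}\le C\rho^t$. Moreover,
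$$\frac{\sigma_{t-j}^2}{\sigma_t^2}=\prod_{i=1}^j\Big(\lambda_{t-i}+\frac{\omega_0}{\sigma_{t-i}^2}\Big)^{-1}\le\Pi_{tj},\qquad E(\varepsilon_{t-j}^2\Pi_{tj})^u\le C\rho^j .$$
Outside an event of probability $O(n^{-3})$, the following therefore hold uniformly in $\phi$ and $\ell<t\le n$.

- The ratio $h_t(\phi)/\sigma_t^2$ differs from $\bar r_t(\phi)=\alpha_1\sum_{1\le j\le\ell/2}\beta_1^{j-1}\varepsilon_{t-j}^2\Pi_{tj}$ by at most $e^{-c\ell}$.
- By the bounded density, $|\varepsilon_{t-1}|\ge n^{-4}$. Hence $\bar r_t(\phi)\ge cn^{-8}$ and $|Y_{t-1}|>2n$.

The last inequality gives $g_{tj}=\mathbb I(\varepsilon_{t-1}\le0)$. Since $d_t$ is scale invariant, (B) holds with $\bar X_t$ built from $\xi_t$, this indicator and $\bar r_t$. ∎

**Proof of Theorem 2.** W.p.a.1, rule (i) is never triggered, by Lemma A.4(a).

For rule (ii), let $\phi\in\tilde\Phi$. Step 2 and Lemma A.4(b) give, uniformly in $\phi$,
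$$|\mathcal A\{wf(\phi)\}|\le L^{-2}+n^{-1/4}. \tag{A.5}$$
Also $|d_t(\phi,\tilde\phi)-f_t(\phi)/\sqrt n|\le Rd_t^2(\phi,\tilde\phi)$. By Lemma A.4, the quantity in (ii) is thus at most $L^{-2}+2n^{-1/4}+CL^{-9/2}$ for all $t$.

For rule (iii), (A1) gives $\max_t\varepsilon_t^2\le R/3$ w.p.a.1. On this event, the two cases used for (A.2) show that $|e_t-\xi_t|\le CR|\delta_t|$. By Lemmas A.1 and A.4(a), $\mathcal A_i(e-\xi)^2=O_p(L^{-16})$ for $i=1,2$. Hence
$$|\mathcal A_i\{ww'(e^2-\xi^2)\}|=O_p(L^{-5}).$$
Further, $E\{\xi_t^2\mathbb I(\xi_t^2>n^{1/8})\}\le Cn^{-s/32}$. Lemma A.4(b) now yields
$$|\mathcal A_i(ww'e^2)-\mathcal A(ww'\xi^2)|=o_p(L^{-2}),\qquad i=1,2. \tag{A.6}$$
Thus $|S_n-L^{-2}I|=o_p(L^{-2})$. Since $S_t$ decreases in $t$, rule (iii) is not triggered w.p.a.1.

Finally, $\operatorname{tr}S_n=O_p(1/L)$, and $d_{TV}\{N(0,S_n),N(0,L^{-2}I)\}\le C|L^2S_n-I|=o_p(1)$. ∎

**Proof of Theorem 3.** By contiguity, Lemmas A.1 and A.4, Theorem 2 and (A.6) remain valid in probability under $Q_n$. Take $W^0$ from Lemma A.3, which gives the total variation claim. By Lemma A.4(b),
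$$W-W^0=(n_2/n)^{1/2}\mathcal A(wa)+o_p(1).$$

For $\phi\in\tilde\Phi$, the triangle inequality and Lemma A.4(a) give $\mathcal Ad^2(\phi,\phi_n)\le CL^4/n$. By (A.1) and (4), $|\mathcal A\{a\,d(\phi,\tilde\phi)\}|\le CL^4/n$. Allowing for the truncation at $M$, we obtain $|\mathcal A\{af(\phi)\}|\le CL^{-6}$.

Write $w=g-\sum_i\theta_if_i-c$, where $c$ is the final $c^{(i)}$. Lemmas A.2 and A.4(b) give
$$\max_j|\mathcal A(w_ja)-\Delta_{nj}|\le CL^3L^{-6}+C/L .$$
This proves the expansion.

By (A1), $\mathcal A(ww'\xi^2)\preceq C\mathcal A(ww')$, with $C$ depending only on $C_0$. So $\Omega\preceq C\mathcal A_1(ww')+2L^{-2}I$ w.p.a.1. Put $u_j=\mathcal A_1g_j$ and $W_0^*=0$. The weights (2) increase in $j$, so Lemma A.2 gives
$$E^*(W_j^*-W_{j'}^*)^2\le C|u_j-u_{j'}|+4L^{-2}.$$
Compare $W_j^*$ with $\sqrt C\,\mathbb B(u_j)+\sqrt2L^{-1}Z_j$, $0\le j\le k$, where $\mathbb B$ is a Brownian motion and the $Z_j$ are independent standard normal variables. The Sudakov–Fernique inequality gives $E^*\max_j|W_j^*|\le C$.

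Both seminorms are bounded by the maximum norm, so Markov's inequality gives $p_n^*\le C/\|W\|$. Acceptance therefore requires $\|W^0\|\ge\Delta-C/\alpha-o_p(1)$. The total variation claim and a second use of Markov's inequality finish the proof. ∎

**Proof of Theorem 4.** Let $h_t^\infty(\phi)$ be the stationary version of $h_t(\phi)$. Put $\tau_t=\nabla\log h_t^\infty(\phi_0)$ and $\Sigma=E\tau_t\tau_t'$. We use two known sets of facts about regular laws.

First, Francq and Zakoïan (2004, proofs of Theorems 2.1 and 2.2) show the following. The equality $h_t^\infty(\phi)=h_t^\infty(\phi_0)$ a.s. implies $\phi=\phi_0$, and $\Sigma$ is nonsingular. The suprema of $|\nabla h_t^\infty|/h_t^\infty$ and $|\nabla^2h_t^\infty|/h_t^\infty$ over a neighbourhood of $\phi_0$ have finite fourth moments.

Second, CPR (Lemma 1 and Theorem 1) show that $\sup_y|\mathcal U_n(y)-\mathcal U_n^\circ(y)|=o_p(1)$, where
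$$\mathcal U_n^\circ(y)=n^{-1/2}\sum_t\xi_t\big[\mathbb I(Y_{t-1}\le y)-E\{\mathbb I(Y_0\le y)\tau_1'\}\Sigma^{-1}\tau_t\big].$$
This process converges weakly, in the uniform metric, to a centred Gaussian process $\mathcal U_0$ with continuous paths on $[-\infty,\infty]$.

Assumptions (A2) and (B) hold by Proposition 2. For $t>\ell$, replacing $h_t$ by $h_t^\infty$ changes $d_t$ in $L^2$ by less than any negative power of $n$, and we omit such terms. Put
$$w_{tj}^\circ=g_{tj}-E(g_{tj}\tau_t')\Sigma^{-1}\tau_t .$$
The bounds below hold w.p.a.1, uniformly in $i$ and $j$.

*The secants are almost linear.* Taylor's formula gives, near $\phi_0$,
$$\|d(\phi,\phi')-\tfrac12(\phi-\phi')'\tau\|_{\mathcal A}\le C(|\phi-\phi_0|^2+|\phi'-\phi_0|^2).$$
With identification and compactness, this implies $\|d(\phi,\phi_0)\|_{\mathcal A}\ge c|\phi-\phi_0|$ on $\Phi$. By Lemma A.4(a), $\tilde\Phi$ lies within $CL^2/\sqrt n$ of $\phi_0$. Put $v_\phi=\sqrt n(\phi-\tilde\phi)/2$. Since $|x-[x]_M|\le x^2/M$,
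$$\|f(\phi)-v_\phi'\tau\|_{\mathcal A}\le CL^{-6},\qquad\phi\in\tilde\Phi. \tag{A.7}$$

*Step 2 subtracts only multiples of the score.* By (A.7) and Lemma A.2, there are vectors $\gamma_{ij}$ and a variable $\varrho$ such that
$$|p_j^{(i)}-\gamma_{ij}'\tau|\le\varrho,\qquad\|\varrho\|_{\mathcal A}\le CL^{-3}.$$
Lemmas A.2 and A.4(b) give $\mathcal A|p_j^{(i)}|\le4$. Since $\gamma\mapsto E|\gamma'\tau_t|$ is a norm, $|\gamma_{ij}|\le C$.

On the set $\{1+C|\tau|+\varrho\le L\}$, no truncation occurs at any update. Its complement has $\mathcal A$-probability at most $CL^{-4}$. With $\gamma_j$ the final $\gamma_{ij}$, Hölder's inequality gives
$$\|w_j-g_j+\gamma_j'\tau\|_{\mathcal A}\le C/L. \tag{A.8}$$

*Step 2 removes the whole score component.* Let $\phi^{(l)}$ be the grid point in the cell of the point obtained by adding $2/\sqrt n$ to coordinate $l$ of $\phi_0$. Markov's inequality gives $\sum_{I_1}d_t^2(\phi^{(l)},\phi_n)=O_p(1)$. Hence $\phi^{(l)}\in\tilde\Phi$, by Lemma A.1.

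By (A.7), $f(\phi^{(l)})-f(\phi_n)$ is within $CL^{-6}$ of the $l$th coordinate of $\tau$ in $\|\cdot\|_{\mathcal A}$. So (A.5) gives $|\mathcal A(w_j\tau)|\le CL^{-2}$. Together with (A.8), this shows that
$$\|w_j-w_j^\circ\|_{\mathcal A}\le C/L. \tag{A.9}$$

*The statistic.* Define $\bar w_j$ by replacing, in $w_j^\circ$, the random vector $\tau_t$ by $([\sqrt n\,d_t(\phi^{(l)},\phi_n)]_M)_l$. Then $E(\bar w_{tj}-w_{tj}^\circ)^2\le CL^{-12}$. Lemma A.4(b), (A.9) and Markov's inequality give $\mathcal A_2|w-w^\circ|^2=O_p(1/L)$.

Consider the martingales
$$n_2^{-1/2}\sum_{I_2}(w_t-w_t^\circ)\xi_t,\qquad n_2^{-1/2}\sum_{I_2}w_t(e_t-\mu_t-\xi_t).$$
By the last bound, (A.2) and Lemma A.4(a), the traces of their predictable variations tend to zero in probability. Both are therefore $o_p(1)$, by Lenglart's inequality. With (A.3) and Theorem 2, we get
$$W=n_2^{-1/2}\sum_{I_2}w_t^\circ\xi_t+o_p(1).$$
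Coordinate $j$ of the leading term equals
$$\int_0^1\{(n/n_2)^{1/2}\mathcal U_n^\circ-(m/n_2)^{1/2}\mathcal U_m^\circ\}(y_j+v/n)\,dv .$$
Tightness and $m/n\to0$ give $\max_j|W_j-\mathcal U_n(y_j)|=o_p(1)$. The $y_j$ become dense, and the distribution with masses $\pi_j$ at $y_j$ converges weakly in probability to that of $Y_0$. Hence $\|W\|=T_n+o_p(1)$.

*The bootstrap.* The errors are i.i.d., so $\mathcal A(ww'\xi^2)=E\xi_t^2\,\mathcal A(ww')$. Let $\mathbb G$ be a centred Gaussian process on $L^2(\mathcal A)$ with covariance $E\xi_t^2\,\mathcal A(\psi\psi')$, independent of the data and of $Z^*$. By (A.6), the law of $W^*$ is within $o_p(1)$ in total variation of that of $(\mathbb Gw_j)_j+L^{-1}Z^*$.

By (A.9), this vector differs from $(\mathbb Gw_j^\circ)_j$ by a vector of mean square $O(1/L)$. The vector $(\mathbb Gw_j^\circ)_j$ has the law of $(\int_0^1\mathcal U_0(y_j+v/n)\,dv)_j$. So the bootstrap law of $\|W^*\|$ converges weakly in probability to $F_\infty$.

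The process $\mathcal U_0$ is nondegenerate, because the indicators span an infinite-dimensional space. Hence $F_\infty$ is continuous (Tsirelson, 1975), and Pólya's theorem gives the expansion of $p_n^*$. The bound on $\Lambda_n$ was proved with Theorem 1. Contiguity preserves all three conclusions. ∎

**Proof of Theorem 5.** The logarithmic moment ensures that $h_t^\infty(\phi)$ is finite and continuous in $\phi$. It also gives $\sum_t(1+Y_t^2)\sup_\phi|h_t-h_t^\infty|<\infty$ a.s. We may therefore use the stationary versions of $h_t$ and $q_{t0}$. Fix $\phi\in\Phi$. Since $\mathsf H_0$ fails, one of two cases occurs.

*Case 1: $P\{\sigma_t^2>h_t^\infty(\phi)\}>0$.* Then $E\{q_{tj}Y_t^2/h_t^\infty(\phi)\}>Eq_{tj}$ for some $j\ge1$, where the left side may be infinite. Otherwise, the inequality $E\{\mathbb I_A\sigma_t^2/h_t^\infty(\phi)\}\le P(A)$ would extend from rectangles to $\mathcal H_{t-1}$ by the monotone class theorem. That would contradict the case assumption.

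By monotone convergence, there is a neighbourhood $V$ of $\phi$ such that
$$E\inf_{\phi'\in V}q_{tj}\{Y_t^2/h_t^\infty(\phi')-1\}>0 .$$

*Case 2: $\sigma_t^2\le h_t^\infty(\phi)$ a.s., with strict inequality on a set of positive probability.* Then $E[q_{t0}\{Y_t^2/h_t^\infty(\phi)-1\}]<0$. Also $q_{t0}Y_t^2/h_t^\infty(\phi')\le C\varepsilon_t^2$ for every $\phi'$. By dominated convergence, there is a neighbourhood $V$ of $\phi$ such that
$$E\sup_{\phi'\in V}q_{t0}\{Y_t^2/h_t^\infty(\phi')-1\}<0 .$$

Cover $\Phi$ by finitely many such neighbourhoods, and apply the ergodic theorem in each. The finitely many indices $j$ involved are eventually at most $L$. ∎

**Proof of Proposition 1.** At $\phi_0=(1,0)'$, put
$$V_n=\tfrac12n^{-1/2}\sum_t\xi_t\xi_{t-1},\qquad u(y)=E\{(Y_0^2-1)\mathbb I(Y_0\le y)\}.$$
The boundary expansion of Francq and Zakoïan (2007) reads here
$$\sqrt n(\hat\omega+\hat\alpha_1-1)=n^{-1/2}\sum_t\xi_t+o_p(1),\qquad\sqrt n\,\hat\alpha_1=\max(V_n,0)+o_p(1).$$
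A Taylor expansion then gives $\mathcal U_n=\mathcal U_n^\circ+\min(V_n,0)u+o_p(1)$ uniformly, with $\mathcal U_n^\circ$ defined as in the proof of Theorem 4. The pair $(\mathcal U_n^\circ,V_n)$ is uncorrelated and asymptotically Gaussian. Its limit $(\mathcal U_0,V)$ thus has independent components, and $V\sim N(0,1)$.

The log-likelihood ratio of $\phi_{0n}$ to $\phi_0$ is $bV_n-b^2/2+o_p(1)$. By contiguity, $\hat c_n\to c$ in probability under $\phi_{0n}$. By Le Cam's third lemma, the limit of $\mathcal U_n$ becomes $\mathcal U_0+\min(V+b,0)u$.

Let $\psi(x)$ be the probability that the KS or CvM norm of $\mathcal U_0+xu$ is at least $c$. By Anderson's (1955) inequality, $\psi$ is nondecreasing in $|x|$. It tends to one as $|x|\to\infty$, because $u\ne0$. Since $E\psi\{\min(V,0)\}=\alpha<1$, the function $z\mapsto\psi\{\min(z,0)\}$ is nonincreasing and not constant. Therefore
$$\limsup_nP(T_n>\hat c_n)\le E\psi\{\min(V+b,0)\}<\alpha .\qquad∎$$
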